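# On the existence of equilibria in generalized Nash problems with non-convex state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study generalized Nash equilibrium problems in separable Hilbert spaces whose shared feasible set is not convex. The strategy sets are bounded, closed and convex, at least two of them are nontrivial, and the shared constraint is compact and satisfies the linearized Slater condition. We prove that all games whose objectives consist of a Tikhonov term and a compact term have a variational equilibrium if and only if some component of the feasible set has nonzero Euler characteristic. We then settle the existence question for games governed by $-\Delta y+f(y)=\sum_iu^i$ in dimension $n\le3$, with nondecreasing $f\in C^2$, pointwise control and state bounds, and a Slater point. Variational equilibria always exist if the state constraint is one-sided, if $f$ is affine, or if $n=1$. For $n=2,3$ and every non-affine $f$, there is an open set of two-sided bounds and targets for which the tracking game with two or more players has not even a quasi-Nash equilibrium. For such $n$ and $f$, the feasible set can have the homotopy type of any finite simplicial complex.

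**KEYWORDS**
generalized Nash equilibrium problems; state constraints; semilinear elliptic equations; existence of equilibria; Euler characteristic; convex integration

**AMS CLASSIFICATION**
91A10; 49J20; 49J40; 55M20; 90C48

## 1. Introduction

This paper concerns generalized Nash equilibrium problems (GNEPs) whose players control a nonlinear partial differential equation (PDE) and share a constraint on its state. For convex games, existence of equilibria goes back to Rosen [19], and the theory has been carried over to linear state equations in, e.g., [2, 10, 11, 14]. Ulbrich and Wachter [22] removed the convexity of the objectives. They proved that variational equilibria (VE) exist if every objective is the sum of a Tikhonov term and a compact term and if the shared feasible set is bounded, closed and convex. For nonlinear PDEs without state constraints, see also [7].

The remaining convexity assumption excludes a central application. A state constraint is what typically makes a PDE game a *generalized* Nash problem, and for a nonlinear PDE it defines a set of controls that is in general non-convex. We determine when equilibria exist in this situation.

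Our first result is an exact criterion. Under a constraint qualification, and with at least two nontrivial players, all games of the above type have a VE if and only if some component of the feasible set has nonzero Euler characteristic (Theorem 3.1). Convex sets, which have Euler characteristic one, are a special case.

Our second result classifies the standard semilinear elliptic games with pointwise bounds and a Slater point. Their feasible set is contractible if the state constraint is one-sided, if the equation is affine, or if the domain is an interval (Theorem 4.1). In all other cases, suitable data give a tracking game in which every feasible point allows some player a feasible first-order improvement (Theorem 5.1). This holds for every Tikhonov parameter and persists under perturbation of the data. In the same cases, the feasible set can have any finite homotopy type (Theorem 5.2).

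The Euler characteristic is known to govern equilibria of vector fields and set-valued maps on norm-compact sets [1, 5, 20]. Cornet and Czarnecki [6] obtained necessary and sufficient conditions for epi-Lipschitz subsets of $\mathbb R^d$. For finite-dimensional games with non-convex constraints, sufficient conditions are given in [13, 17]. Our sets need not be norm-compact, so we work in the weak topology and combine the Lefschetz theorem with a partition of unity argument of Browder [3]. For necessity, an arbitrary vector field is not enough, because it must consist of the players' partial gradients. We achieve this by Gromov's convex integration [9].

The proof for intervals is inspired by the variation diminishing property of Green's functions [15]. Large targets were used by Pighin [18] to produce non-convexity and multiple minimizers in optimal control; see also [4]. We are not aware of earlier results on the topology of the feasible sets considered here.

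Section 2 fixes the setting. The criterion is proved in Section 3. Sections 4 and 5 contain the existence and the nonexistence results for semilinear games. The convex integration argument is given in Appendix A.

## 2. Preliminaries

Let $[N]=\{1,\dots,N\}$ and $U=\prod_iU_i$. Player $i$ solves

$$\min_{v^i\in F_i(u^{-i})}\theta_i(v^i,u^{-i}),\qquad F_i(u^{-i})=\{v^i:(v^i,u^{-i})\in\mathcal X\},$$

where

$$\mathcal X=\{u\in C:\varphi(u)\le0\},\qquad\varphi=\delta\circ h.$$

The linearized constraint is

$$\varphi(u;v)=\delta\big(h(u)+h'(u)(v-u)\big).$$

A map is *completely continuous* if it takes weakly convergent sequences to norm convergent ones. Given $u$, we call $v$ *unilateral* if it differs from $u$ in at most one player's component.

**Assumption 2.1.**

(A1) The $U_i$ are separable Hilbert spaces, and $C\subset U$ is nonempty, bounded, closed and convex.

(A2) $Y$ is a Banach space and $\delta:Y\to\mathbb R$ is convex and Lipschitz. The map $h:U\to Y$ is differentiable, $h$ and $h'$ are completely continuous, and every $h'(u)$ is compact.

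(A3) For every $u\in\mathcal X$ there is $v\in C$ with $\varphi(u;v)<0$.

Condition (A3) is the linearized Slater condition. We say that (A3′) holds if $v$ can always be chosen unilateral.

A game is *admissible* if each $\theta_i$ is differentiable in $u^i$ and

$$\Theta(u):=(\nabla_{u^i}\theta_i(u))_{i\in[N]}=\gamma u+p(u),$$

with $\gamma\ge0$ and $p$ completely continuous. This includes the games of [22, Assumption 2.2, (B2b)].

A point $u\in\mathcal X$ is a *VE* if $(\Theta(u),d)\ge0$ for all $d$ in the Bouligand tangent cone of $\mathcal X$ at $u$. Under (A3), this is the KKT system with a multiplier common to all players [23]. The point is a *quasi-Nash equilibrium* (QNE) if, for every $i$, $(\nabla_{u^i}\theta_i(u),d)\ge0$ on the tangent cone of $F_i(u^{-i})$ at $u^i$. For convex $\mathcal X$, these are the notions of [22]. Every VE and every local Nash equilibrium is a QNE.

Unless stated otherwise, $C$ carries the weak topology. It is compact, and this topology is induced by the norm $|u|_w=(\sum_k2^{-k}(u,e_k)^2)^{1/2}$, where $(e_k)$ is an orthonormal basis. The function $\varphi(u;v)$ is continuous on $C\times C$ and convex in $v$. Convexity of $\delta$ and uniform continuity of $h'$ on $C$ give

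$$\varphi(u+s(v-u))\le(1-s)\varphi(u)+s\varphi(u;v)+s\,\omega(s)\tag{1}$$

for $u,v\in C$ and $s\in[0,1]$, where $\omega(s)\to0$ as $s\to0$.

We call $v\in C$ an *improvement* at $u\in\mathcal X$ if

$$\varphi(u;v)<0\quad\text{and}\quad(\Theta(u),v-u)<0.\tag{2}$$

**Lemma 2.2.** *Let Assumption 2.1 hold and let the game be admissible.*

1. *A point $u\in\mathcal X$ is a VE if and only if it has no improvement. A QNE has no unilateral improvement.*
2. *For fixed $v$, both expressions in (2) are upper semicontinuous in $u$. The same holds for $v=(v^i,u^{-i})$ with fixed $v^i$.*
3. *If every $u\in\mathcal X$ has a (unilateral) improvement, then these can be chosen with both expressions in (2) below a common negative constant.*

*Proof.* 1. If $\varphi(u;v)<0$, then $u+s(v-u)\in\mathcal X$ for small $s$ by (1). Hence an improvement excludes a VE, and a unilateral one excludes a QNE.

Conversely, let $d=\lim(u_k-u)/s_k$ with $u_k\in\mathcal X$, $s_k\downarrow0$ and $(\Theta(u),d)<0$. Then $\varphi(u;u_k)\le o(s_k)$. With $\bar v$ from (A3), there are $\tau_k=o(s_k)$ such that $v_k=(1-\tau_k)u_k+\tau_k\bar v$ satisfies $\varphi(u;v_k)<0$. Since $(v_k-u)/s_k\to d$, the point $v_k$ is an improvement for large $k$.

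2. All terms are continuous except $-\gamma\|u\|^2$, or $-\gamma\|u^i\|^2$, which is upper semicontinuous.

3. This follows from part 2 and compactness. □

We use the following facts [8]. A neighborhood retract of a convex subset of a normed space is an absolute neighborhood retract (ANR). A compact ANR has finitely many components. Each is a compact ANR with finite-dimensional rational homology, so its Euler characteristic $\chi$ is defined. If $\chi\ne0$, every continuous self-map homotopic to the identity has a fixed point (Lefschetz).

**Proposition 2.3.**

1. *Under Assumption 2.1, $\mathcal X$ is a compact ANR. The identity from $\mathcal X$ with the norm topology to $\mathcal X$ with the weak topology is a homotopy equivalence.*
2. *Let $\delta_\lambda$ and $h_\lambda$ depend affinely on $\lambda\in[0,1]$, and let Assumption 2.1 hold for every $\lambda$. Then the feasible sets $\mathcal X_0$ and $\mathcal X_1$ are homotopy equivalent.*

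*Proof.* 1. By compactness, there are $\kappa>0$ and finitely many $v_k\in C$ such that the open sets $\{u:\varphi(u;v_k)<-2\kappa\}$ cover $\{u\in C:\varphi(u)\le\kappa\}$. A partition of unity gives a completely continuous $\sigma:C\to C$ with

$$\varphi(u;\sigma(u))\le-2\kappa\quad\text{whenever }\varphi(u)\le\kappa.$$

Set $R_su=u+s(\sigma(u)-u)$, and choose $s_0\in(0,1]$ with $\omega\le\kappa/2$ on $[0,s_0]$. By (1),

$$\varphi(R_su)\le(1-s)\varphi(u)-\kappa s\qquad\text{if }\varphi(u)\le\kappa,\ s\le s_0.$$

Thus $u\mapsto R_{\max\{\varphi(u),0\}/\kappa}\,u$ retracts the neighborhood $\{\varphi<\kappa s_0\}$ onto $\mathcal X$.

Let $\Pi:C\to C$ be a Schauder projection, that is, a continuous map with finite-dimensional range and with $|\Pi u-u|_w$ uniformly small. Since $\varphi\le-\kappa s_0$ on $R_{s_0}\mathcal X$, we may assume that the segment from $R_{s_0}u$ to $\Pi R_{s_0}u$ lies in $\mathcal X$ for all $u\in\mathcal X$. The map $\Pi R_{s_0}$ is weak-to-norm continuous and homotopic to the identity in both topologies. It is the required homotopy inverse.

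2. We show that the homotopy type is locally constant in $\lambda$. If $\mathcal X_\lambda$ is empty, so are the nearby sets. Otherwise, construct $R_s$ for $\lambda$, using a modulus $\omega$ valid for all parameters. For $\lambda'$ near $\lambda$, the two linearized constraints differ by at most $\kappa s_0/2$ on $C\times C$. For $\mu\in\{\lambda,\lambda'\}$, (1) then gives

$$\varphi_\mu(R_su)\le-\kappa s\qquad(u\in\mathcal X_\mu,\ s\le s_0).$$

So $R_s$ preserves both sets, and $R_{s_0}$ maps each into the other. Both compositions are homotopic to the identity through $R_s\circ R_s$. □

## 3. A necessary and sufficient condition for existence

**Standing Assumption.** Assumption 2.1 holds and $\mathcal X\neq\emptyset$.

**Theorem 3.1.**

1. *Every admissible game has a VE in each component $\mathcal X'$ of $\mathcal X$ with $\chi(\mathcal X')\ne0$.*
2. *Let $C=\prod_iC_i$, where at least two of the $C_i$ contain more than one point. Suppose that all components of $\mathcal X$ have Euler characteristic zero. Then, for every $\gamma\ge0$, there is a game*
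$$\theta_i(u)=g_i(Pu)+\tfrac\gamma2\|u^i\|^2$$
*without a VE, where the $g_i$ are smooth and $P$ is a block diagonal projection of finite rank. Under (A3′), the game can be chosen without a QNE.*

Two players are needed in part 2, since a single player with such an objective always has a minimizer.

### 3.1. Sufficiency

*Proof of Theorem 3.1, part 1.* Suppose that $\mathcal X'$ contains no VE. By Lemma 2.2, it is covered by finitely many open sets on each of which a fixed $v_k$ is an improvement. Both expressions in (2) are convex in $v$. A partition of unity therefore gives a continuous $\sigma:\mathcal X'\to C$ such that $\sigma(u)$ is an improvement at $u$. In particular, $\sigma(u)\ne u$.

By compactness, $\varphi(u;\sigma(u))$ is bounded above by a negative constant. By (1), the maps $u\mapsto u+s(\sigma(u)-u)$ send $\mathcal X'$ into $\mathcal X$ for all small $s\ge0$, and hence into $\mathcal X'$. For $s>0$ they are homotopic to the identity and have no fixed point. The Lefschetz theorem gives $\chi(\mathcal X')=0$. □

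### 3.2. Necessity

We first replace $\mathcal X$ by a finite-dimensional manifold.

**Proposition 3.2.** *Let $C$ be as in Theorem 3.1, part 2. There are a block diagonal orthogonal projection $P$ of finite rank and a smooth function $\beta$ on the affine hull $E=\prod_iE_i$ of $D=P(C)$ with the following properties.*

1. *At least two $E_i$ have positive dimension. The set $M=\{\beta\le0\}$ is compact, lies in the interior of $D$ relative to $E$, and is homotopy equivalent to $\mathcal X$.*
2. *$\varphi(u)<\beta(Pu)$ for all $u\in C$.*
3. *If $u\in\mathcal X$ and $\beta(Pu)\ge0$, there is $v\in C$ with $\varphi(u;v)<0$ and $\nabla\beta(Pu)\cdot P(v-u)<0$. If (A3′) holds and $\varphi(u)=0$, then $v$ can be chosen unilateral.*

*Proof.* Choose $\kappa>0$ such that every $u\in\mathcal X$ has a point $v_u\in C$ with $\varphi(u;v_u)\le-2\kappa$. Under (A3′), take $v_u$ unilateral.

On the compact set $\{h(u)+h'(u)(v-u):u,v\in C\}$, the function $\delta$ is uniformly approximated by maxima of finitely many continuous affine functions. Let $P_m$ be block diagonal orthogonal projections of finite rank that converge strongly to the identity. Since $u_m\rightharpoonup u$ implies $P_mu_m\rightharpoonup u$, (A2) shows that the linearizations of $h\circ P_m$ converge to those of $h$ uniformly on $C\times C$. Finally, polynomials are dense in $C^1$ on finite-dimensional balls. We thus find $P=P_m$ and polynomials $q_1,\dots,q_K$ such that, with

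$$\ell_k(u;v)=q_k(Pu)+\nabla q_k(Pu)\cdot P(v-u),$$

we have

$$\varphi(u;v)+\tfrac\kappa2\le\max_{k\le K}\ell_k(u;v)\le\varphi(u;v)+\kappa\qquad(u,v\in C).\tag{3}$$

We take $m$ so large that two of the $E_i$ have positive dimension.

Fix $\bar v\in C$ with $P\bar v\in\operatorname{int}D$, and put $\tilde v_u=(1-\tau)v_u+\tau\bar v$. For a small $\tau>0$, we have $\max_{k\le K}\ell_k(u;\tilde v_u)\le-\kappa/2$ for all $u\in\mathcal X$. All points $P\tilde v_u$ lie in the compact set $D'=(1-\tau)D+\tau P\bar v\subset\operatorname{int}D$.

Choose affine functions $q_{K+1},\dots,q_L$ that are negative on $D'$ and such that $\{x\in E:\max_{k>K}q_k(x)\le0\}$ is a polytope in $\operatorname{int}D$. Scale them to be at most $\kappa/4$ on $D$, and define $\ell_k$ for them as above. Set

$$\beta=\frac1\nu\log\sum_{k\le L}e^{\nu q_k},\qquad\hat\varphi(u;v)=\frac1\nu\log\sum_{k\le L}e^{\nu\ell_k(u;v)}.$$

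Then $0\le\hat\varphi-\max_k\ell_k\le\nu^{-1}\log L$. For large $\nu$ and all $u\in\mathcal X$, it follows that

$$\hat\varphi(u;\tilde v_u)<0,\qquad\hat\varphi(u;v_u)<\kappa/2.$$

By (3), $\hat\varphi(u;v)\ge\varphi(u;v)+\kappa/2$, which gives part 2. Convexity of the log-sum-exp function yields

$$\beta(Pu)+\nabla\beta(Pu)\cdot P(v-u)\le\hat\varphi(u;v).$$

Part 3 follows with $v=\tilde v_u$. If $\varphi(u)=0$, then $\beta(Pu)\ge\kappa/2$, and $v=v_u$ works as well.

The constraints $(1-\lambda)\varphi+\lambda\,\beta\circ P$ have the form required in Proposition 2.3, part 2, with inner map $(h,q_1\circ P,\dots,q_L\circ P)$. Their feasible sets lie in $\mathcal X$, and $\tilde v_u$ verifies (A3) for each of them. Hence $\mathcal X$ is homotopy equivalent to $C\cap P^{-1}(M)$.

The set $M$ lies in the polytope. Over $\operatorname{int}D$, the map $P|_C$ has a continuous right inverse, obtained by gluing affine right inverses over simplices with a partition of unity. Its fibers are convex. So $C\cap P^{-1}(M)$ is homotopy equivalent to $M$. □

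*Proof of Theorem 3.1, part 2.* By parts 2 and 3 of Proposition 3.2, $\nabla\beta\ne0$ on $\{\beta=0\}$. Thus $M$ is a compact manifold with boundary, of full dimension $d\ge2$ in $E$, and $\nabla\beta$ points outward.

We use two theorems of Hopf [12, Chapter 5]. For a component $M'$ of $M$, the map $\nabla\beta/|\nabla\beta|:\partial M'\to S^{d-1}$ has degree $\chi(M')$. A map $\partial M'\to S^{d-1}$ of degree zero extends to $M'$. Hence there is a smooth vector field without zeros on $M$ that equals $\nabla\beta$ outside a compact subset of $\operatorname{int}M$.

Proposition A.1 now gives smooth functions $g_i$ on $E$ that equal $\beta$ outside a compact subset of $\operatorname{int}M$ and for which $\Theta_g=(\nabla_{x^i}g_i)_i$ has no zero in $\operatorname{int}M$. Extend them to the range of $P$ by orthogonal projection onto $E$.

In the game $(g_i\circ P)_i$, every $u\in\mathcal X$ has an improvement. If $\beta(Pu)\ge0$, this is Proposition 3.2, part 3. Otherwise, $\varphi(u)<0$ and $Pu\in\operatorname{int}D$. We then choose $v\in C$ such that $P(v-u)$ is a positive multiple of $-\Theta_g(Pu)$, and shorten $v-u$ until $\varphi(u;v)<0$.

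Under (A3′), the improvement can be chosen unilateral. For $\varphi(u)=0$ this was shown above. For $\varphi(u)<0$, one block of $v-u$ has a negative cost derivative, and we shorten that block.

By Lemma 2.2, part 3, these points remain improvements for $\Lambda g_i(Pu)+\frac\gamma2\|u^i\|^2$ if $\Lambda$ is large. Lemma 2.2, part 1, completes the proof. □

## 4. Existence for state-constrained semilinear games

**Standing Assumption.** $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded domain with $C^2$ boundary, and $f\in C^2(\mathbb R)$ satisfies $f'\ge0$.

Let $U_i=L^2(\Omega)$, and let $y_u\in H^2(\Omega)\cap H_0^1(\Omega)$ solve

$$-\Delta y+f(y)=\sum_iu^i.$$

For $a_i\le b_i$ in $L^2(\Omega)$ and $\psi_\pm\in C(\bar\Omega)$, put

$$C=\{u:a_i\le u^i\le b_i,\ i\in[N]\},\qquad\mathcal X=\{u\in C:\psi_-\le y_u\le\psi_+\}.\tag{4}$$

Controls on subdomains and fixed sources are included, since $a_i=b_i$ is allowed. A *Slater point* is a $\hat u\in C$ with $\psi_-<y_{\hat u}<\psi_+$ on $\bar\Omega$.

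The map $u\mapsto y_u\in C(\bar\Omega)$ is completely continuous and differentiable, with

$$y_u'd=(-\Delta+f'(y_u))^{-1}\sum_id^i;$$

see, e.g., [21]. Hence (A2) holds for $h(u)=(y_u-\psi_+,\psi_--y_u)$, with $\delta$ the maximum over both components and over $\bar\Omega$. The *tracking game*

$$\theta_i(u)=\tfrac12\|y_u-y_d^i\|_{L^2}^2+\tfrac\gamma2\|u^i\|_{L^2}^2,\qquad y_d^i\in L^2(\Omega),\tag{5}$$

is admissible.

### 4.1. Contractibility of the feasible set

**Theorem 4.1.** *Suppose that a Slater point exists and that one of the following holds:*

*(i) the state constraint is one-sided, that is, one of the two state bounds holds strictly for all $u\in C$;*

*(ii) $f$ is affine;*

*(iii) $n=1$.*

*Then (A3) holds, $\mathcal X$ is contractible, and every admissible game has a VE.*

For $u\in C$, set $K_\pm=\{x:\pm(y_u-\psi_\pm)(x)\ge0\}$. By the Slater condition, these are disjoint compact subsets of $\Omega$.

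**Proposition 4.2.** *Under the assumptions of Theorem 4.1, let $u\in C$ and $\mu=\mu_+-\mu_-\ne0$, where $\mu_\pm$ are finite nonnegative measures supported in $K_\pm$. Then $\int y_u'(v-u)\,d\mu<0$ for some $v\in C$.*

*Proof.* Suppose not. Define

$$\Phi=(-\Delta+f'(y_u))^{-1}\mu\neq0,\qquad e=\sum_i(\hat u^i-u^i),\qquad w=y_{\hat u}-y_u.$$

Then $\int\Phi\sum_i(v^i-u^i)\ge0$ for all $v\in C$. Take $v=\hat u$ on $\{\Phi e<0\}$ and $v=u$ elsewhere. This gives the first of the relations

$$\Phi e\ge0\ \text{a.e.},\qquad-\Delta w+\tilde cw=e,\qquad\pm w<0\ \text{on }K_\pm,\tag{6}$$

where $\tilde c=\int_0^1f'(y_u+sw)\,ds\ge0$. The other two follow from the definitions.

(i) Say $K_-=\emptyset$. The maximum principle gives $\Phi>0$, hence $e\ge0$ and $w\ge0$. This contradicts (6) on $K_+\ne\emptyset$.

(ii) Here $y_u'(\hat u-u)=w$, and $\int w\,d\mu<0$.

(iii) The function $\Phi$ is continuous and $w$ is $C^1$. Let $I=(x_0,x_1)$ be a component of $\{\Phi\ne0\}$, and let $s\in\{+,-\}$ be the sign of $\Phi$ on $I$.

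The interval $I$ meets $K_s$. Otherwise $s\Phi$ would be positive and convex on $I$ and zero at its endpoints. Thus $W=-sw$ is positive somewhere in $I$. By (6), $W''=\tilde cW+se\ge0$ on $I\cap\{W>0\}$. Consequently, if $W>0$ and $W'\ge0$ at some point of $I$, then

$$sw(x_1)<0.\tag{7}$$

After reflecting $\Omega$ if necessary, some component therefore satisfies (7).

We show that (7) passes to an adjacent component. It implies $x_1\in\Omega\setminus K_{-s}$, so $s\mu\ge0$ near $x_1$. Let $\zeta>0$ solve $\zeta''=f'(y_u)\zeta$. Then

$$\big(\zeta^2(s\Phi/\zeta)'\big)'=-\zeta s\mu\le0\quad\text{near }x_1.$$

Since $s\Phi$ is positive to the left of $x_1$ and zero at $x_1$, it is negative immediately to the right. Hence a component $I'$ of sign $-s$ begins at $x_1$. The function $sw$ is negative at $x_1$ and positive on $I'\cap K_{-s}\ne\emptyset$. So it is positive with positive derivative at some point of $I'$, and $I'$ satisfies (7) with the sign $-s$.

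We obtain infinitely many consecutive intervals that meet $K_+$ and $K_-$ alternately. This is impossible, because $\Omega$ is bounded and $\operatorname{dist}(K_+,K_-)>0$. □

*Proof of Theorem 4.1.* Suppose that (A3) fails at $u\in\mathcal X$. Then the convex set $\{y_u+y_u'(v-u):v\in C\}$ does not meet the open set $\{\psi_-<y<\psi_+\}\subset C(\bar\Omega)$. Separation gives a measure $\mu\ne0$ with

$$\int\big(y_u+y_u'(v-u)\big)\,d\mu\ \ge\ \int\psi_+\,d\mu_+-\int\psi_-\,d\mu_-\ \ge\ \int y_u\,d\mu\qquad(v\in C).$$

The choice $v=u$ shows that $\mu_\pm$ is supported in $K_\pm$. This contradicts Proposition 4.2.

The same argument applies to the bounds $\psi_\pm\pm\lambda$ for every $\lambda\ge0$. For large $\lambda$ the feasible set is $C$. By Proposition 2.3, $\mathcal X$ is contractible, and Theorem 3.1 applies. □

### 4.2. Approximation by penalized games

The Moreau–Yosida penalty, used for linear equations in [10, 11], is

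$$\mathcal P(y)=\tfrac12\|(y-\psi_+)_+\|_{L^2}^2+\tfrac12\|(\psi_--y)_+\|_{L^2}^2.$$

For an admissible game and $\nu>0$, the game with objectives $\theta_i(u)+\nu\mathcal P(y_u)$ on the convex set $C$ has a VE $u_\nu$.

**Corollary 4.3.** *Under the assumptions of Theorem 4.1, let $u_\nu\rightharpoonup u$ along a sequence $\nu\to\infty$. Then $u$ is a VE on $\mathcal X$. If $\gamma>0$, the convergence is strong.*

*Proof.* Divide the variational inequality for $u_\nu$ by $\nu$ and pass to the limit. Proposition 4.2, applied to $\mu=\mathcal P'(y_u)$, gives $u\in\mathcal X$.

Let $\varphi(u;v)<0$. Then $\varphi(u_\nu;v)<0$ for large $\nu$. By convexity of $\mathcal P$, the penalty has a nonpositive derivative in the direction $v-u_\nu$. Thus $(\Theta(u_\nu),v-u_\nu)\ge0$, and

$$\gamma\|u\|^2\le\gamma\limsup_\nu\|u_\nu\|^2\le\gamma(u,v)+(p(u),v-u).$$

So $u$ has no improvement. Letting $v\to u$ along a segment gives strong convergence for $\gamma>0$. □

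## 5. Nonexistence for two-sided state constraints

**Standing Assumption.** In the setting of Section 4, $n\in\{2,3\}$ and $f$ is not affine.

**Theorem 5.1.** *Let $N\ge2$ and $\gamma\ge0$. In the set of data $((a_i,b_i,y_d^i)_i,\psi_\pm)\in L^2(\Omega)^{3N}\times C(\bar\Omega)^2$ with $a_i\le b_i$, there is a nonempty relatively open subset on which a Slater point exists, (A3′) holds, and the tracking game (4), (5) has no QNE.*

In particular, these games have no VE and no local Nash equilibrium. By openness, the data can be taken smooth with $a_i<b_i$ everywhere.

**Theorem 5.2.** *For every $N\ge1$ and every nonempty finite simplicial complex $\mathcal K$, there are bounds such that (A3) holds and the set $\mathcal X$ in (4) is homotopy equivalent to $\mathcal K$.*

Both proofs bound the state from above at one point and from below at another. We place the controls where they have proportional first-order effects on these two values. Feasibility is then decided by a second-order term, and we show that this term can approximate any quadratic form.

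### 5.1. Realization of quadratic forms

For $0\le c\in L^\infty(\Omega)$, let $G_c$ be the Dirichlet Green's function of $-\Delta+c$. It is symmetric, positive, and continuous off the diagonal. It differs from the fundamental solution of $-\Delta$ by a locally bounded function, and

$$G_c(x,\xi)\le G_0(x,\xi)\le K|x-\xi|^{-(n-1)/2}.\tag{8}$$

Hence $x\mapsto G_c(\cdot,x)$ is bounded in $L^{8/3}$ and continuous into $L^2$. The resolvent identity and Hölder's inequality give

$$\sup_{\Omega\times\Omega}|G_c-G_{c'}|\le K\|c-c'\|_{L^4}.\tag{9}$$

Given a state $\bar y$, a number $\beta>0$, and distinct points $\xi_\pm$ and $x_j$, $j\in J$, we write

$$G=G_{f'(\bar y)},\qquad\Phi=G(\cdot,\xi_+)-\beta G(\cdot,\xi_-),\qquad g_j=\frac{G(\cdot,x_j)}{G(\xi_+,x_j)},$$

and we define quadratic forms on $\mathbb R^J$ by

$$Q_\rho(t)=-\frac12\int_\Omega\rho\,f''(\bar y)\,(t\cdot g)^2\,dx.$$

**Proposition 5.3.** *Let $J$ be finite, let $q$ be a quadratic form on $\mathbb R^J$, and let $\eta>0$. There are $\bar y\in C_c^\infty(\Omega)$, $\beta,\tau>0$ and distinct points $\xi_\pm,x_j\in\Omega$ such that:*

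1. *$\Phi(x_j)=0$ for all $j$, and $f''(\bar y(\xi_-))\ne0$;*
2. *$\|\tau^{-1}Q_\Phi-q\|\le\eta$;*
3. *every quadratic form equals $Q_\rho$ for some $\rho\in C_c^\infty(\Omega\setminus\{x_j:j\in J\})$.*

*Proof.* Fix $s_*$ with $f''(s_*)\ne0$. The closure of $\{(f'(s),f''(s)):s\in\mathbb R\}$ contains a point $(c_0,0)$. This is clear if $f''$ has a zero. Otherwise $f'$ is monotone and nonnegative, so it has a finite limit at one end of $\mathbb R$, where $\liminf|f''|=0$.

*Step 1: constant potential.* We first define $\Phi$ and $g$ using $G=G_{c_0}$, which is analytic off the diagonal. Fix $\xi_+\ne\xi_-$. The quotient $G(\cdot,\xi_+)/G(\cdot,\xi_-)$ is not constant. Let $\beta$ be its value at a point where its gradient is nonzero. Then $\{\Phi=0\}$ contains a regular embedded open analytic arc $\Gamma$ on which $\nabla\Phi\ne0$. Choose distinct $x_j\in\Gamma$.

We claim that a symmetric matrix $M$ with $g^TMg=0$ on $\Gamma\setminus\{x_j:j\in J\}$ is zero. Near $x_j$, the identity reads

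$$M_{jj}g_j^2+2g_jw+r=0,\qquad w=\sum_{k\ne j}M_{jk}g_k,$$

with $w$ and $r$ analytic. Since $g_j\to\infty$, we get $M_{jj}=0$.

Let $s$ be an analytic parameter on $\Gamma$ that vanishes at $x_j$. On both sides of $s=0$, the function $g_j$ is asymptotic to a positive multiple of $\log(1/|s|)$ if $n=2$, and of $1/|s|$ if $n=3$. So it is not a quotient of analytic functions, and $w$ must vanish on $\Gamma$ near $x_j$. Along $\Gamma$, the function $w$ is analytic except at the points $x_k$ with $M_{jk}\ne0$, where it is unbounded. Continuation to the nearest such point shows that there is none. This proves the claim.

The forms $t\mapsto\Phi(\zeta)(t\cdot g(\zeta))^2$, with $\zeta\in\Omega$ different from $\xi_\pm$ and the $x_j$, generate the space of quadratic forms as a convex cone. Otherwise, there would be a symmetric $M\ne0$ with $\Phi\,g^TMg\ge0$. As $\Phi$ changes sign across $\Gamma$, this contradicts the claim. We can therefore choose finitely many distinct $\zeta_l$ and numbers $\alpha_l>0$ such that the forms $(t\cdot g(\zeta_l))^2$ span all quadratic forms and

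$$q(t)=-\tfrac12f''(s_*)\sum_l\alpha_l\Phi(\zeta_l)(t\cdot g(\zeta_l))^2.\tag{10}$$

*Step 2: the state.* For small $\tau>0$, choose $s_\tau$ with $|f'(s_\tau)-c_0|\le\tau$ and $|f''(s_\tau)|\le\tau^2$. Consider the function that equals $s_*$ on balls of volume $\tau\alpha_l$ around the $\zeta_l$, and $s_\tau$ elsewhere.

Modify it on a set $Z_\tau$ near the boundaries of these balls, near $\partial\Omega$ and near $\xi_-$, to obtain $\bar y_\tau\in C_c^\infty(\Omega)$ with $\bar y_\tau(\xi_-)=s_*$. Its values can be kept in the convex hull of $\{0,s_*,s_\tau\}$. We may thus take $Z_\tau$ so small that

$$|Z_\tau|+\|f'(\bar y_\tau)\|_{L^4(Z_\tau)}+\|f''(\bar y_\tau)\|_{L^2(Z_\tau)}\le\tau^2.$$

Then $f'(\bar y_\tau)\to c_0$ in $L^4$. By (9), the new Green's functions differ from $G_{c_0}$ by a uniform $o(1)$. Since $\Phi$ changes sign at $x_j$, the new function $\Phi_\tau$ has zeros $x_j^\tau\to x_j$. We use these as the new points, which gives part 1.

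In $\tau^{-1}Q_{\Phi_\tau}$, the contribution of the balls converges to (10). The contribution of $Z_\tau$ is $O(\tau)$, because $g$ is bounded there and $\Phi_\tau$ is bounded in $L^2$. The rest is $O(\tau)$, because $\int|\Phi_\tau||g|^2$ is bounded by (8). This gives part 2.

For small $\tau$, the forms $(t\cdot g(\zeta_l))^2$ still span, and $f''(\bar y_\tau(\zeta_l))\ne0$. Linear combinations of functions $\rho$ concentrated near the $\zeta_l$ give part 3. □

### 5.2. Reduction to a finite-dimensional model

Let $T\subset\mathbb R^J$ be a compact box, and let $\pi_k:C_k\to T$ be affine maps. For functions $H_k$ on $C_k$ and a polynomial $q$, we write $H_k\Rightarrow q$ if

$$H_k(u)-q(\pi_ku)\to0,\qquad H_k'(u)(v-u)-\nabla q(\pi_ku)\cdot(\pi_kv-\pi_ku)\to0$$

uniformly in $u,v\in C_k$.

**Proposition 5.4.** *Let $J$ be the disjoint union of $J_1,\dots,J_N$, let $q_0,\dots,q_N$ be quadratic forms on $\mathbb R^J$, and let $\ell\in\mathbb R$. There is a sequence of bounds, with sets $C_k$ and $\mathcal X_k$, for which the following hold.*

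1. *There are continuous affine maps $\pi_k:U\to\mathbb R^J$ with $\pi_k(C_k)=T$ and affine right inverses $T\to C_k$. Both relate $u^i$ only to the coordinates in $J_i$.*
2. *There are $\varepsilon_k\to0^+$ and functions $A_k,H_k$, affine in two point values of $y_u$, such that on $C_k$ the state constraints are equivalent to*
$$0\le A_k(u)\le-\varepsilon_kH_k(u).\tag{11}$$
*The same holds for the strict and for the linearized inequalities. Moreover, $A_k\Rightarrow\sum_jt_j-1$ and $H_k\Rightarrow q_0-\ell$.*
3. *There are functions $H_k^i(u)=(w_k^i,y_u)_{L^2}+\mathrm{const}$ with $H_k^i\Rightarrow q_i$, $i\in[N]$.*
4. *$A_k$ depends on a single value $y_u(\xi_-)$, and $f''\ne0$ at the values that correspond to $0\le A_k\le1$. Near $\xi_-$, we have $a_i=b_i$ for all $i$.*

*Proof.* Apply Proposition 5.3 with $q=q_0$ and $\eta=1/k$, and choose $\rho_i$ with $Q_{\rho_i}=q_i$. We keep these objects fixed, let $r\to0$, and put $\varepsilon=r^{5/4}$.

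Let $E_j$ be a box centered at $x_j$, with side $r^2$ in the direction of $\nabla\Phi(x_j)$ and side $r$ in the orthogonal directions. If the gradient vanishes, any direction will do. By interior regularity, $\Phi$ is $C^{1,1/2}$ near $x_j$. Using this, and integrating (8) over the $n-1$ long directions, we get

$$\sup_{E_j}|\Phi|=O(r^{3/2})=o(\varepsilon),\qquad\sup_{x\in\Omega}\frac{\varepsilon}{|E_j|}\int_{E_j}G_0(x,\xi)\,d\xi=O(\varepsilon/r)=o(1).\tag{12}$$

Set $\bar u=-\Delta\bar y+f(\bar y)$ and $e_j=\varepsilon\mathbf 1_{E_j}/(|E_j|G(\xi_+,x_j))$. Choose the control bounds so that $C$ consists of all

$$u^i=\bar u/N+\sum_{j\in J_i}d_je_j,$$

where $d_j$ is a measurable function on $E_j$ with values in the $j$-th side of $T$. Let $\pi u$ be the vector of the means of the $d_j$. Constant $d_j$ give the right inverse in part 1.

Consider $z=(-\Delta+c)^{-1}\sum_jd_je_j$, with $c\ge0$ and uniformly bounded $d_j$ with means $\bar d_j$. By (12), $\|z\|_\infty\to0$. If $c\to f'(\bar y)$ uniformly, then (9) and the continuity of $G$ give

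$$\varepsilon^{-1}z-\bar d\cdot g\to0\quad\text{in }L^2(\Omega)\text{ and uniformly near }\xi_\pm.\tag{13}$$

The function $\tilde y=y_u-\bar y$ has this form, with $c=\int_0^1f'(\bar y+s\tilde y)\,ds$. Hence $\tilde y\to0$ uniformly. So (13) applies both to $\tilde y$ and to $z=y_u'(v-u)$, uniformly in $u,v\in C$.

With $L=-\Delta+f'(\bar y)$, Taylor's formula gives

$$L\tilde y=\sum_iu^i-\bar u-\tfrac12\big(f''(\bar y)+o(1)\big)\tilde y^2,\qquad Lz=\sum_i(v^i-u^i)-\big(f''(\bar y)+o(1)\big)\tilde yz.$$

Test both equations with $\varepsilon^{-2}\Phi$. The control terms are $o(1)$ by (12). The other terms converge by (13), since $\Phi$ is integrable and is bounded away from $\xi_\pm$. The same applies with $\rho_i$, which vanishes on the $E_j$, in place of $\Phi$. As $r\to0$, we obtain

$$\varepsilon^{-2}\big(\tilde y(\xi_+)-\beta\tilde y(\xi_-)\big)\Rightarrow Q_\Phi,\qquad H^i:=\varepsilon^{-2}(L\rho_i,\tilde y)_{L^2}\Rightarrow q_i.$$

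Define

$$A=\beta\varepsilon^{-1}\tilde y(\xi_-)-1,\qquad H=\tau^{-1}\varepsilon^{-2}\big(\tilde y(\xi_+)-\beta\tilde y(\xi_-)\big)-\ell.$$

From $\Phi(x_j)=0$ we get $\beta g_j(\xi_-)=1$, so $A\Rightarrow\sum_jt_j-1$ by (13). Now take $r=r_k$ sufficiently small and put $\varepsilon_k=\tau\varepsilon$. This gives the asserted convergences and part 4.

The inequalities (11) have the form $y_u(\xi_-)\ge c_-$ and $y_u(\xi_+)\le c_+$. Since $C$ is bounded in $L^\infty$, the functions $y_u+y_u'(v-u)$, $u,v\in C$, have a common Lipschitz constant $\Lambda$. Put

$$\psi_\pm(x)=c_\pm\pm\Lambda|x-\xi_\pm|.$$

For each of these functions $y$, the maximum of $\pm(y-\psi_\pm)$ is attained at $\xi_\pm$. This proves the equivalences in part 2. □

### 5.3. A tracking game without quasi-Nash equilibria

*Proof of Theorem 5.1.* *Step 1: the model.* Player 1 has the variables $t_1,t_2,t_3\in[0,1]$. Player 2 has $t_4,t_5,t_6\in[0,1]$ and $t_0\in[-7,7]$. The other players have none. With $\varrho=e^{2\pi\mathrm i/3}$, put

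$$X=t_1+\varrho t_2+\varrho^2t_3,\qquad Z=t_4+\varrho t_5+\varrho^2t_6.$$

Both range over a regular hexagon $\mathbb H\subset\mathbb C$ with center $0$, circumradius $1$ and inradius $\sqrt3/2$. Write $\langle\cdot,\cdot\rangle$ for the real inner product on $\mathbb C$. Apply Proposition 5.4 with

$$q_0-\ell=\tfrac9{16}-|Z|^2,\qquad q_1=\tfrac12|X-Z|^2,\qquad q_2=-\tfrac12|Z|^2+\tfrac23\langle Z,\mathrm iX\rangle.$$

By part 4 of that proposition, a suitable linear combination of $f(y_u(\xi_-))$ and $y_u(\xi_-)$ has the form $B_k(A_k(u))$, where $B_k'$ is increasing on $[0,1]$, $B_k'(0)=-1$ and $B_k'(\varepsilon_k^2)=1$. Consider the auxiliary objectives

$$\vartheta_1=H_k^1,\qquad\vartheta_2=H_k^2+B_k\circ A_k,\qquad\vartheta_i=0\quad(i>2).$$

*Step 2: unilateral improvements.* We claim that, for large $k$, every $u\in\mathcal X_k$ has a unilateral improvement. Since directions can be shortened, it suffices to find a unilateral direction in $C_k$ that lowers the objective and strictly relaxes the active inequalities in (11), to first order.

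Suppose that there is no such direction at $u_k\in\mathcal X_k$, along a subsequence with $\pi_ku_k\to t$. By (11), $\sum_jt_j=1$ and $|Z|\ge3/4$.

Fix $Z'\in\mathbb H$. Player 2 can move to $Z'$ and choose any new value of $t_0$. For $t_0=7$ the quantity $\sum_jt_j-1$ is at least $6$, and for $t_0=-7$ it is at most $-2$. For large $k$, player 2 therefore has directions $d_k$ for which $A_k'(u_k)d_k$ takes any prescribed value in $[-1,1]$ and, uniformly in this value,

$$H_k'(u_k)d_k\to-2\langle Z,Z'-Z\rangle,\qquad(H_k^2)'(u_k)d_k\to\langle-Z+\tfrac23\mathrm iX,Z'-Z\rangle.\tag{14}$$

After passing to a further subsequence, one of three cases occurs.

*Case 1: $|Z|=3/4$.* Take $Z'=\frac{11}{10}Z\in\mathbb H$. Both limits in (14) are negative, because $\frac23|X|<|Z|$. For fixed large $k$, choose $A_k'(u_k)d_k>0$ sufficiently small. Then $d_k$ lowers $\vartheta_2$ and strictly relaxes both inequalities in (11), a contradiction.

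*Case 2: $|Z|>3/4$, and an inequality in (11) is active at $u_k$.* Here $-H_k(u_k)$ is bounded away from zero, so exactly one inequality is active. Take $Z'=Z$, which makes both limits in (14) zero. If $A_k(u_k)=0$, then $B_k'=-1$, and we choose $A_k'(u_k)d_k=1$. Otherwise $A_k(u_k)=-\varepsilon_kH_k(u_k)\in[\varepsilon_k^2,1]$, so $B_k'\ge1$, and we choose $A_k'(u_k)d_k=-1$. In either case, $d_k$ lowers $\vartheta_2$ and strictly relaxes the active inequality, a contradiction.

*Case 3: no inequality is active at $u_k$.* Then neither player has a descent direction in $C_k$. For player 1, the limit gives $X=Z$. For player 2, we choose $A_k'(u_k)d_k=0$ in (14). This shows that $Z$ maximizes $\langle V,\cdot\rangle$ over $\mathbb H$, where $V=(1-\frac23\mathrm i)Z$. Hence

$$|Z|^2=\langle V,Z\rangle\ge\tfrac{\sqrt3}2|V|=\tfrac{\sqrt{39}}6|Z|.$$

This contradicts $0<|Z|\le1$, and the claim is proved.

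For large $k$, the set $\mathcal X_k$ is nonempty. Indeed, fix $Z=1$ and let $t_0$ run through $[-7,7]$. Then $H_k<0$, while $A_k$ changes sign.

*Step 3: tracking objectives.* Fix a large $k$. In $\vartheta_2$, replace the point values $y_u(\xi_-)$ and $f(y_u(\xi_-))$ by integrals against a mollifier $\rho$ concentrated at $\xi_-$. The functions $y_u$ and $y_u'(v-u)$, $u,v\in C$, are bounded and equicontinuous. So the directional derivatives change uniformly little, and the improvements persist by Lemma 2.2, part 3.

The controls are fixed near $\xi_-$, so the state equation gives

$$\int\rho f(y_u)=\int(\Delta\rho)\,y_u+\mathrm{const}\quad\text{on }C.$$

Every objective now has the form $(w_i,y_u)_{L^2}+\mathrm{const}$ on $C$. For $y_d^i=-\Lambda w_i$, the objectives (5) satisfy

$$\Lambda^{-1}\theta_i(u)=(w_i,y_u)_{L^2}+\Lambda^{-1}\big(\tfrac12\|y_u\|^2+\tfrac\gamma2\|u^i\|^2\big)+\mathrm{const}.$$

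For large $\Lambda$, every feasible point of the tracking game thus has a unilateral improvement. This gives (A3′) and excludes QNE. By (1), a Slater point exists.

*Step 4: openness.* Let a sequence of data converge to the data just constructed. The projection of a Slater point onto the perturbed control bounds is eventually a Slater point.

Let $u_m$ be feasible for the perturbed data. A subsequence converges weakly to some $u\in\mathcal X$. Take a unilateral improvement $(v^i,u^{-i})$ at $u$, and project $v^i$ onto the perturbed bounds to obtain $v_m^i\to v^i$. By complete continuity and weak lower semicontinuity of the norm, $(v_m^i,u_m^{-i})$ is an improvement at $u_m$ for large $m$. Hence, for all nearby data, every feasible point has a unilateral improvement. □

### 5.4. Topology of the feasible set

*Proof of Theorem 5.2.* After barycentric subdivision, a set of vertices spans a simplex of $\mathcal K$ if and only if each pair in it is an edge. Let $J$ be the vertex set, $m=|J|$, and $\Sigma=\{t\ge0:\sum_jt_j=1\}$. We use the Motzkin–Straus form [16] of the complementary graph,

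$$q_0(t)=\sum_{\{j,l\}\notin\mathcal K}t_jt_l,\qquad\ell=(3m)^{-2}.$$

The zero set of $q_0$ in $\Sigma$ is the polyhedron of $\mathcal K$. Put $\Sigma_\ell=\{t\in\Sigma:q_0(t)\le\ell\}$.

For $t\in\Sigma_\ell$ and $0\le s\le1/(3m)$, let $t^s\in\Sigma$ be the normalization of $((t_j-s)_+)_j$. Every product in $q_0(t)$ has a factor $t_j\le1/(3m)$, and this factor satisfies $(t_j-s)_+\le(1-3ms)t_j$. Therefore

$$q_0(t^s)\le\frac{1-3ms}{(1-ms)^2}\,q_0(t)\le(1-ms)\,q_0(t).\tag{15}$$

This homotopy preserves $\Sigma_\ell$ and the polyhedron, and it ends in the polyhedron. So $\Sigma_\ell$ is homotopy equivalent to $\mathcal K$.

Let $T=[0,2]^J$. Since $|t^s-t|=O(s)$, (15) shows that the linearization of $q_0-\ell$ at $t\in\Sigma_\ell$ is negative at $t^s$ for small $s>0$. Scaling $t^s$ slightly, we obtain $t^\pm\in T$ with

$$\pm\Big(\sum_jt_j^\pm-1\Big)>0,\qquad q_0(t)-\ell+\nabla q_0(t)\cdot(t^\pm-t)<0.\tag{16}$$

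Apply Proposition 5.4 with $J_1=J$. Interpolate linearly between $(A_k,H_k)$ and the model functions $(\sum_jt_j-1,\ q_0-\ell)\circ\pi_k$. We claim that, for large $k$, all interpolated constraints (11) satisfy (A3).

Otherwise, take interpolated constraints and feasible points $u_k$ at which (A3) fails, with $\pi_ku_k\to t$. Then $t\in\Sigma_\ell$. Consider the segment in $C_k$ between the lifts of $t^-$ and $t^+$. By (16), for large $k$ the linearized $H$ is below a negative constant on this segment, while the linearized $A$ changes sign. A point where the latter is positive and sufficiently small satisfies both linearized inequalities strictly. This proves the claim.

By Proposition 2.3, $\mathcal X_k$ is homotopy equivalent to $C_k\cap\pi_k^{-1}(T_k)$, where

$$T_k=\Big\{t\in T:0\le\sum_jt_j-1\le\varepsilon_k(\ell-q_0(t))\Big\}.$$

This set is homotopy equivalent to $T_k$, since $\pi_k$ has convex fibers and an affine right inverse. Finally, $q_0$ is nonnegative and homogeneous on $T$, so radial contraction to $t/\sum_jt_j$ is a deformation retraction of $T_k$ onto $\Sigma_\ell$. □

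Combining Theorems 4.1 and 5.1 with Theorem 3.1 gives the following classification.

**Corollary 5.5.** *Let $\Omega$ and $f$ be as in Section 4, with no further restriction, and let $N\ge2$ and $\gamma\ge0$. The following are equivalent.*

1. *$n=1$ or $f$ is affine.*
2. *For all bounds with a Slater point, $\mathcal X$ is contractible.*
3. *For all bounds with a Slater point and all targets, the tracking game has a VE.*
4. *For all bounds with a Slater point and all targets, the tracking game has a QNE.*

**Remark 1.** The data in Theorem 5.1 are specially constructed: the freedom of the controls is concentrated on thin sets, and the targets are large. We do not claim that nonexistence occurs for arbitrarily prescribed control bounds. For prescribed bounds satisfying (A3), Theorem 3.1 decides existence for the whole admissible class, but its necessity part does not produce objectives of tracking type.

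## Appendix A. Convex integration for games

Let $\mathbb R^d=\prod_i\mathbb R^{d_i}$, where at least two $d_i$ are positive. For smooth $g=(g_1,\dots,g_N)$, write $\Theta_g=(\nabla_{x^i}g_i)_i$. The following result is an instance of the method of [9], and we give an explicit proof.

**Proposition A.1.** *Let $O\subset\mathbb R^d$ be open, and let $W\in C_c^\infty(O;\mathbb R^d)$ be such that $V=\Theta_g+W$ has no zero in $O$. Then there is $\hat g$ with $\hat g_i-g_i\in C_c^\infty(O)$ such that $\Theta_{\hat g}$ has no zero in $O$.*

*Proof.* It suffices to modify $g$ so that the hypothesis holds with $W-W_ke_k$ in place of $W$, and to do this for $k=1,\dots,d$ in turn.

Choose a coordinate $l$ that belongs to a different player than $k$. Write $V=(Z,V')$, where $Z=V_k+\mathrm iV_l$ and $V'$ collects the other components. On the compact set $\operatorname{supp}W_k\cap\{V'=0\}$ we have $Z\ne0$. Choose $\eta\in C_c^\infty(O\cap\{Z\ne0\};[0,1])$ equal to one on this set, and define

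$$\Gamma(x,s)=Z\exp\Big(-\frac{2\eta W_k}{Z}e^{\mathrm is}\Big)\Big(1+\frac\eta2e^{-\mathrm is}\Big)-(1-\eta^2)W_k,$$

where $\eta/Z=0$ off the support of $\eta$.

Expanding the exponential shows that the mean of $\Gamma$ over $s\in[0,2\pi]$ is $Z-W_k$. Off the support of $\eta$, $\Gamma$ equals its mean. If $x\in O$ and $V'(x)=0$, then $Z\ne0$ and $(1-\eta^2)W_k=0$, so $\Gamma\ne0$. Thus $(\Gamma,V')$ has no zero on $O\times\mathbb R$.

The function $S(x,s)=\int_0^s(\Gamma(x,s')-Z+W_k)\,ds'$ is smooth, periodic in $s$, and zero for $x\notin\operatorname{supp}\eta$. Add

$$\nu^{-1}\operatorname{Re}S\big(x,\nu(x_k+x_l)\big)\qquad\text{and}\qquad\nu^{-1}\operatorname{Im}S\big(x,\nu(x_k+x_l)\big)$$

to the objectives of the owners of $k$ and $l$, respectively. Each of them owns exactly one of the two coordinates. The new objectives $\tilde g$ therefore satisfy

$$\Theta_{\tilde g}+W-W_ke_k=\big(\Gamma(x,\nu(x_k+x_l)),\,V'\big)+O(\nu^{-1}).$$

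The error is supported in the compact set $\operatorname{supp}\eta$, on which $|(\Gamma,V')|$ has a positive lower bound. For large $\nu$, the left-hand side has no zero in $O$. □
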